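# A SHORT PROOF OF THE OPTIMALITY OF CHIME FOR CLUSTERING HIGH-DIMENSIONAL GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** CHIME is an $\ell_1$-regularized EM algorithm, due to Cai, Ma and Zhang, for a mixture of two Gaussians with a sparse discriminant vector. We give a short, self-contained proof that it estimates this vector at the rate $\sqrt{s\log p/n}$. The error of the posterior weights is bounded by a convex function of the parameter error, so it only needs to be controlled at the vertices of a polytope. Bernstein's inequality and a single union bound then replace both the analysis of the population EM map and the uniform concentration of the sample map. The argument requires only $s\log p=o(n)$. Short proofs of the rate $s\log p/n$ for the excess mis-clustering error and of the matching lower bounds are also given.

*Keywords and phrases:* EM algorithm, Gaussian mixture, sparsity, convex majorant, minimax rate.

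## 1. Introduction

The EM algorithm is a standard tool for model-based clustering. It is hard to analyze in high dimensions because it is nonlinear and reuses the same data at every step. We consider the model

$$
\mathbb P(Y=2)=1-\mathbb P(Y=1)=\omega^*,\qquad Z\mid Y=k\sim N_p(\mu_k^*,\Sigma^*),\tag{1.1}
$$

where $n$ independent copies $z^{(1)},\dots,z^{(n)}$ of $Z$ are observed without their labels. Put

$$
\delta^*=\mu_1^*-\mu_2^*,\qquad \beta^*=(\Sigma^*)^{-1}\delta^*,\qquad \Delta^2=\delta^{*\top}\beta^*.
$$

The Bayes rule is linear with direction $\beta^*$, which is assumed to have at most $s$ nonzero entries.

The main theorem of Cai, Ma and Zhang [5, Theorem 3.1] concerns their procedure CHIME. If $\Delta$ exceeds a constant and the initial value is good, the iterates approach $\beta^*$ geometrically until the error is of order

$$
\varepsilon_n=\sqrt{s\log p/n}.
$$

They deduce that the excess mis-clustering error is $O(\varepsilon_n^2)$ and show that both rates are optimal. Their proof follows the scheme of Balakrishnan, Wainwright and Yu [2]. One lemma shows that the population EM map contracts on a basin, and another shows that the sample map is uniformly close to it there. Both are proved in a separate supplement.

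The present proof needs neither lemma. It rests on an elementary property of $\sigma(a)=1/(1+e^a)$. Since $|\sigma'(a)|\le e^{-|a|}$,

$$
|\sigma(a+h)-\sigma(a)|\le\psi_a(|h|),\qquad \psi_a(x)=\int_0^x\big(1\wedge e^{t-|a|}\big)\,dt,\tag{1.2}
$$

and $\psi_a$ is increasing and *convex*, with $\psi_a(0)=0$. Convexity reduces all sizes of the parameter error to one size, and all directions to finitely many. Thus we never differentiate the EM map, and the only concentration needed is for finitely many fixed sample averages.

The hypotheses become weaker along the way. The condition $s^2\log p=o(n)$ of [5] is relaxed to $s\log p=o(n)$, and the radius allowed for the initial value no longer shrinks with $s$. One point in the statement of [5] needs care. When the initial covariance matrix is degenerate, the geometrically decaying term must also account for the error of the initial discriminant vector. Section 3.2 shows that this is unavoidable.

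Several ingredients come from earlier work. The decreasing penalty, and the induction in which the error follows it, are due to Yi and Caramanis [15] and are also used in [5]. The analyses in [14, 15] split the sample, while [13] carries the two-lemma scheme of [5] over to mixtures of regressions. The closest argument to ours is that of Bing, Kong and Li [4], who also compare each iterate with the *sample* M-step at the true parameter. They treat unpenalized EM in low dimensions, use uniform convergence of the derivatives of the sample map, and obtain optimal rates up to logarithmic factors. Alternating between label error and parameter error is familiar from analyses of Lloyd's algorithm [6, 7]. The reduction to sparse vectors [9, 10] and the Lasso inequality [3] are standard, and we reprove the forms needed. What we add is the use of (1.2) to extend that reduction to the nonlinear E-step.

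Section 2 recalls the algorithm, Section 3 states the results, and Section 4 contains the proofs. The main theorem is proved completely in Sections 4.1 and 4.2.

## 2. Methodology

We first fix notation. Write $Pf=\mathbb Ef(Z)$, $P_nf=n^{-1}\sum_if(z^{(i)})$ and $\|f\|_n^2=P_nf^2$. Define

$$
\|u\|_{(s)}=\|u\|_2\vee\frac{\|u\|_1}{\sqrt s},\qquad B=\{u\in\mathbb R^p:\|u\|_{(s)}\le1\}.
$$

For a vector $v$ and a matrix $V$, let $\|v\|_*=\max_{u\in B}u^\top v$ and $\|V\|_*=\max_{u,u'\in B}u^\top Vu'$. Then

$$
\|v\|_*\le\|v\|_2,\qquad \|vv'^\top\|_*=\|v\|_*\|v'\|_*,\qquad \|Vu\|_*\le\|V\|_*\|u\|_{(s)}.
$$

As in [5], $\Gamma(s)$ is the cone of vectors satisfying $2\|u_{S^c}\|_1\le4\|u_S\|_1+3\sqrt s\|u\|_2$ for some $S$ of size $s$, and $\|v\|_{2,s}=\sup\{|u^\top v|:u\in\Gamma(s),\|u\|_2=1\}$. This cone contains all $s$-sparse vectors, and $\|u\|_{(s)}\le5\|u\|_2$ on it.

### 2.1. The model in terms of log-odds

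To $(\omega,\mu_1,\mu_2,\beta)$ we attach the affine function

$$
\ell(z)=\alpha+\beta^\top z,\qquad \alpha=\log\frac{1-\omega}{\omega}-\beta^\top\frac{\mu_1+\mu_2}{2}.\tag{2.1}
$$

The true parameters give $\ell^*$ and $\alpha^*$, and $\gamma^*=\sigma\circ\ell^*$ satisfies $\gamma^*(Z)=\mathbb P(Y=2\mid Z)$.

The rule $G_\ell$ assigns label 1 where $\ell\ge0$ and label 2 elsewhere. The mis-clustering error of a rule $G$ is $R(G)=\min_\pi\mathbb P(\pi G(Z)\ne Y)$, where $\pi$ ranges over the two permutations of the labels and $(Z,Y)$ is a new observation. Its minimum $R_{\rm opt}$ is attained by $G_{\ell^*}$.

### 2.2. The CHIME procedure

Given a weight function $\gamma$ with values in $(0,1)$, put $\gamma_2=\gamma$ and $\gamma_1=1-\gamma$. The M-step returns

$$
\omega=P_n\gamma,\qquad \mu_k=\frac{P_n(\gamma_kz)}{P_n\gamma_k},\qquad \Sigma=\sum_{k=1}^2P_n\{\gamma_k(z-\mu_k)(z-\mu_k)^\top\}.\tag{2.2}
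$$

Algorithm 1 of [5] starts from $\hat\theta^{(0)}=(\hat\omega^{(0)},\hat\mu_1^{(0)},\hat\mu_2^{(0)},\hat\Sigma^{(0)})$, with $\hat\Sigma^{(0)}\succeq0$, and uses the penalties

$$
\lambda^{(0)}=C_d+C_\lambda\sqrt{\log p/n},\qquad\lambda^{(t+1)}=\kappa\lambda^{(t)}+C_\lambda\sqrt{\log p/n}.
$$

At step $t$ it computes

$$
\hat\beta^{(t)}\in\arg\min_\beta\Big\{\tfrac12\beta^\top\hat\Sigma^{(t)}\beta-\beta^\top(\hat\mu_1^{(t)}-\hat\mu_2^{(t)})+\lambda^{(t)}\|\beta\|_1\Big\}\tag{2.3}
$$

and forms $\hat\ell^{(t)}$ by (2.1). It then obtains $\hat\theta^{(t+1)}$ from (2.2) with the E-step weights $\gamma=\sigma\circ\hat\ell^{(t)}$. After $T_0$ steps it returns $\hat\beta^{(T_0)}$ and $\hat G=G_{\hat\ell^{(T_0)}}$.

## 3. Theoretical Analysis

The parameter space $\Theta=\Theta_p(s,c_\omega,M,M_b)$ of [5] is defined by

$$
\|\beta^*\|_0\le s,\qquad \|\beta^*\|_1\le M_b,\qquad c_\omega<\omega^*<1-c_\omega,\qquad M^{-1}I\preceq\Sigma^*\preceq MI,
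$$

where $c_\omega\in(0,1/2)$, $M\ge1$ and $M_b$ are fixed. On $\Theta$,

$$
\|\beta^*\|_{(s)}=\|\beta^*\|_2\le\sqrt M\Delta,\qquad\|\delta^*\|_2\le\sqrt M\Delta,\qquad\Delta\le\sqrt MM_b.\tag{3.1}
$$

The initial error is measured by

$$
d_0=d_{2,s}(\hat\theta^{(0)},\theta^*)=|\hat\omega^{(0)}-\omega^*|\vee\max_k\|\hat\mu_k^{(0)}-\mu_k^*\|_{2,s}\vee\|(\hat\Sigma^{(0)}-\Sigma^*)\beta^*\|_{2,s}.
$$

### 3.1. Upper bounds

Fix $c_0\in(0,c_\omega]$. For the upper bounds we assume $p\ge3$, $\varepsilon_n\le1$ and $\Delta\ge1$. The letter $C$ denotes constants depending only on $(c_0,M)$, which may change from line to line. The constants in $\lesssim$ may depend on all fixed quantities. We display the powers of $\Delta$ because the separation threshold must not depend on $M_b$.

The initial value is subject to the following condition, for some $D\in[0,1]$.

**(A)** We have $\hat\omega^{(0)}\in[c_0,1-c_0]$ and $d_0\le D$, and at least one of the following holds.

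- **(A1)** $\hat\beta^{(0)}-\beta^*\in\Gamma(s)$ and $\|\hat\beta^{(0)}-\beta^*\|_2\le D$.
- **(A2)** The matrix $\Sigma=\hat\Sigma^{(0)}$ satisfies

$$
u^\top\Sigma u\ge\frac{\|u\|_2^2}{2M}\quad\text{whenever }\|u\|_{(s)}\le5\|u\|_2.\tag{3.2}
$$

Condition (C1) of [5] implies (A); see Section 3.2.

The algorithm and the assumptions are compatible with translations. We therefore choose the origin so that $\mu_1^*=-\mu_2^*=\delta^*/2$. For $\ell(z)=\alpha+\beta^\top z$, define

$$
\operatorname{err}(\ell)=\|\beta-\beta^*\|_{(s)}\vee\frac{|\alpha-\alpha^*|}{\Delta},
$$

and put $L=700M$. The next two lemmas hold on a single event $\mathcal E$ of probability at least $1-2p^{-s}$, defined in Section 4.1.

**Lemma 3.1 (E-step).** *On $\mathcal E$, every affine $\ell$ with $\operatorname{err}(\ell)\le L$ satisfies*

$$
\|\sigma\circ\ell-\gamma^*\|_n\le q_n\operatorname{err}(\ell),\qquad q_n^2=e^{C\Delta-\Delta^2/16}+C\Delta^2\varepsilon_n.
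$$

**Lemma 3.2 (M-step).** *On $\mathcal E$, for every weight function with $\eta:=\|\gamma-\gamma^*\|_n+\varepsilon_n\le1/C$, the output of (2.2) satisfies $\omega\in[c_0/2,1-c_0/2]$ and*

$$
|\omega-\omega^*|\le C\eta,\qquad\|\mu_k-\mu_k^*\|_*\le C\Delta\eta,\qquad\|\Sigma-\Sigma^*\|_*\le C\Delta^2\eta.
$$

The M-step loses a power of $\Delta$, while for large $n$ the E-step gains a factor exponentially small in $\Delta^2$. This gives the main theorem.

**Theorem 3.1.** *Let $\theta^*\in\Theta$, $s\log p=o(n)$ and $\kappa\in(0,1/2)$. There are constants $\Delta_0=\Delta_0(c_0,M,\kappa)$ and $C_\lambda=C_\lambda(c_0,M,M_b)$ such that, if $\Delta>\Delta_0$ and $n$ is large, the following holds with probability at least $1-2p^{-s}$. For every $D\in[0,1]$ and every initial value satisfying (A), CHIME with $C_d=12D/\sqrt s$ is well defined, and for all $T_0\ge0$,*

$$
\|\hat\beta^{(T_0)}-\beta^*\|_2\le\operatorname{err}(\hat\ell^{(T_0)})\le600M\kappa^{T_0}D+100MC_\lambda\sqrt{\frac{s\log p}{n}}.\tag{3.3}
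$$

*In particular, $\|\hat\beta^{(T_0)}-\beta^*\|_2\lesssim\sqrt{s\log p/n}$ once $\kappa^{T_0}D\le\varepsilon_n$, which holds if $T_0\ge\log(nD)/\log(1/\kappa)$.*

**Remark 1.** The probability is $1-o(1)$ as $p\to\infty$, and the initial value may depend on the data. With $\kappa=1/4$, the requirement $\Delta>\Delta_0$ is a separation condition of the form (C2) in [5], with a threshold depending only on $c_0$ and $M$. We make no numerical comparison with the threshold in the supplement to [5].

**Theorem 3.2.** *Under the conditions of Theorem 3.1, and on the same event, $\kappa^{T_0}D\le\varepsilon_n$ implies*

$$
R(\hat G)-R_{\rm opt}\lesssim\frac{s\log p}{n}.
$$

### 3.2. Initialization

Condition (C1) of [5] requires, among other things,

$$
\hat\beta^{(0)}-\beta^*\in\Gamma(s),\qquad d_0\vee\|\hat\beta^{(0)}-\beta^*\|_2\le r\Delta<c_\omega-c_0.
$$

Thus it implies (A), through (A1), with $D=r\Delta<1$. Under (A1) the proof does not use how $\hat\beta^{(0)}$ was computed. Regarding that vector as an input, one may also take $D=d_0\vee\|\hat\beta^{(0)}-\beta^*\|_2$.

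In [5], the decaying term and the iteration count are written with $d_0$ alone. Theorem 3.1 gives exactly that form, with $D=d_0$, whenever (A2) holds. This is the case if $\lambda_{\min}(\hat\Sigma^{(0)})\ge1/(2M)$. It is also the case if all entries of $\hat\Sigma^{(0)}-\Sigma^*$ are at most $1/(50Ms)$ in absolute value, an accuracy that the Hardt–Price initializer attains in the regime considered in [5].

Even without (A2), the count $T_0\ge\log(nd_0)/\log(1/\kappa)$ of [5] gives both optimal rates whenever $d_0\ge n^{-1/2}$, because then $\kappa^{T_0}D\le n^{-1/2}$. However, (C1) alone does not allow $D$ to be replaced by $d_0$ in (3.3), as the following example shows. The example is not used in the proofs.

**Remark 2.** Take $p=\lfloor n/2\rfloor$, $s=2$, $\omega^*=1/2$, $\Sigma^*=I$ and $\beta^*=b\mathbf e_1+a\mathbf e_2$ with $0<a<b$. Start from the true weight and means and from $\hat\Sigma^{(0)}=\beta^*\beta^{*\top}/\Delta^2$, so that $d_0=0$. Then (2.3) gives $\hat\beta^{(0)}=c_n\mathbf e_1$, where $c_n=\Delta^2(b-\lambda^{(0)})/b^2$. Both (C1) and (C2) hold if $b$ is large and $a,C_d$ are small, and then $c_n\to c>0$.

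After one step, the mean difference converges coordinatewise in probability to

$$
\delta=2\mathbb E\{Z\tanh(cZ_1/2)\}=\tau\beta^*+\nu\mathbf e_1,\qquad\tau,\nu>0.
$$

Likewise, $\hat\Sigma^{(1)}$ converges entrywise to $\Sigma=I+(\beta^*\beta^{*\top}-\delta\delta^\top)/4$, and $\|\hat\Sigma^{(1)}\|_2=O_P(1)$. We have $\delta-\Sigma\beta^*=x\beta^*+y\mathbf e_1$ for some $x$, with $y=\nu(1+\delta^\top\beta^*/4)>0$.

If $\|\hat\beta^{(1)}-\beta^*\|_2\to0$ in probability, the optimality conditions for (2.3) in the first two coordinates would give $xb+y=xa=\lim\lambda^{(1)}\ge0$. This is impossible. Hence $\hat\beta^{(1)}$ is inconsistent although $d_0=0$.

### 3.3. Lower bounds

Neither rate can be improved, even for well-separated mixtures.

**Theorem 3.3.** *Suppose that $p\to\infty$, $s=o(\sqrt{n/\log p})$ and $\log p=O(\log(p/s))$. Then*

$$
\inf_{\hat\beta}\sup_{\theta^*\in\Theta}\mathbb E\|\hat\beta-\beta^*\|_2\gtrsim\sqrt{\frac{s\log p}n},\qquad
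\inf_{\hat G}\sup_{\theta^*\in\Theta}\mathbb E\{R(\hat G)-R_{\rm opt}\}\gtrsim\frac{s\log p}n.
$$

*For $s\ge2$, both bounds remain true on $\Theta\cap\{\Delta>\Delta_0\}$, for any fixed $0<\Delta_0<\sqrt MM_b$.*

By (3.1), this last set is empty when $\Delta_0\ge\sqrt MM_b$.

## 4. Proofs

### 4.1. Proofs of Lemmas 3.1 and 3.2

We first enclose $B$ in a polytope with few vertices.

**Lemma 4.1.** *There is a set $\mathcal N$ of at most $p^{2s}$ vectors of Euclidean length 4 such that $B\subset\operatorname{conv}\mathcal N$. Moreover, $\|v\|_*\le2\|v\|_{2,s}$ for all $v$.*

*Proof.* For each $S$ of size $s$, choose a maximal 1-separated subset of the unit sphere of $\mathbb R^S$. By comparing volumes, it has at most $3^s$ points. Every unit vector of $\mathbb R^S$ has inner product at least $1/2$ with one of them. Let $\mathcal N$ be four times the union of these sets, so that $|\mathcal N|\le(3p)^s\le p^{2s}$.

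Given $v$, let $S$ index its $s$ largest entries in absolute value. For $u\in B$,

$$
u^\top v\le\|v_S\|_2+\sqrt s\|v_{S^c}\|_\infty\le2\|v_S\|_2\le\max_{w\in\mathcal N}w^\top v.
$$

The first claim follows by separation, and the second from $\|v_S\|_2\le\|v\|_{2,s}$. ∎

**The event $\mathcal E$.** With $\psi$ from (1.2), define

$$
H_u(z)=\psi_{\ell^*(z)}\big(L(\Delta+|u^\top z|)\big).
$$

Fix $w\in\mathcal N$. By (3.1) and $\psi_a(x)\le x$,

$$
H_w(Z)\vee|w^\top Z|\le L(\Delta+|w^\top Z|)\le C(\Delta+|g_w|),\tag{4.1}
$$

where $g_w$ is the standard normal variable proportional to $w^\top(Z-\mu_Y^*)$.

Let $\mathcal F$ consist of the functions $1$ and $\gamma^*$, together with $w^\top z/\Delta$ and $H_w/\Delta$ for $w\in\mathcal N$. Then $|\mathcal F|\le p^{3s}$, and (4.1) gives $P\exp(|ff'|/C)\le2$ for all $f,f'\in\mathcal F$.

Bernstein's inequality [12, Section 2.8] states that $P\exp(|h|/K)\le2$ implies

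$$
\mathbb P\{|(P_n-P)h|>Kx\}\le2\exp\{-cn(x\wedge x^2)\},\qquad x>0,
$$

with an absolute constant $c>0$. Since $\varepsilon_n\le1$, the right side is at most $2p^{-7s}$ when $x$ is a large enough absolute multiple of $\varepsilon_n$. By a union bound, the event

$$
\mathcal E=\big\{|(P_n-P)(ff')|\le C\varepsilon_n\text{ for all }f,f'\in\mathcal F\big\}
$$

has probability at least $1-2p^{-s}$. The upper bounds use no other property of the sample.

*Proof of Lemma 3.1.* Let $x=\operatorname{err}(\ell)$, which we may assume positive, and let $u=(\beta-\beta^*)/x\in B$. Then $|\ell(z)-\ell^*(z)|\le x(\Delta+|u^\top z|)$. Since $\psi_a$ is convex, $\psi_a(0)=0$ and $x\le L$, inequality (1.2) gives

$$
|\sigma\circ\ell-\gamma^*|\le(x/L)H_u\le xH_u.
$$

The map $u\mapsto H_u(z)$ is nonnegative and convex, so $u\mapsto P_nH_u^2$ is convex. By Lemma 4.1, on $\mathcal E$,

$$
P_nH_u^2\le\max_{w\in\mathcal N}P_nH_w^2\le\max_{w\in\mathcal N}PH_w^2+C\Delta^2\varepsilon_n.
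$$

It remains to bound $PH_w^2$. Given $Y$, the variable $\ell^*(Z)$ is $N(\alpha^*\pm\Delta^2/2,\Delta^2)$, with the plus sign for $Y=1$, and $e^{\alpha^*}=(1-\omega^*)/\omega^*$. Therefore

$$
\begin{aligned}
Pe^{-|\ell^*|/2}&\le(1-\omega^*)\mathbb E(e^{-\ell^*(Z)/2}\mid Y=1)+\omega^*\mathbb E(e^{\ell^*(Z)/2}\mid Y=2)\\
&=2\sqrt{\omega^*(1-\omega^*)}\,e^{-\Delta^2/8}\le e^{-\Delta^2/8}.
\end{aligned}
$$

From $1\wedge e^y\le e^{y/8}$ we get $\psi_a(y)\le8e^{(y-|a|)/8}$. Now (4.1) and the Cauchy–Schwarz inequality yield

$$
PH_w^2\le64\big(\mathbb Ee^{C(\Delta+|g_w|)}\big)^{1/2}\big(Pe^{-|\ell^*|/2}\big)^{1/2}\le e^{C\Delta-\Delta^2/16}.\qquad∎
$$

*Proof of Lemma 3.2.* Put $\omega_k=P_n\gamma_k$ and $m_k=P_n(\gamma_kz)=\omega_k\mu_k$. Because $\gamma^*$ is the true posterior probability, the corresponding population quantities are $\omega_k^*=P\gamma_k^*=\mathbb P(Y=k)$ and $m_k^*=P(\gamma_k^*z)=\omega_k^*\mu_k^*$. On $\mathcal E$, Lemma 4.1 gives

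$$
|(P_n-P)\gamma_k^*|\le C\varepsilon_n,\qquad\|(P_n-P)(\gamma_k^*z)\|_*\le C\Delta\varepsilon_n,\qquad\|(P_n-P)(zz^\top)\|_*\le C\Delta^2\varepsilon_n.
$$

The last bound and (3.1) imply $\|u^\top z\|_n\le C\Delta$ for $u\in B$. Applying the Cauchy–Schwarz inequality to $P_n(\gamma_k-\gamma_k^*)$ and $P_n\{(\gamma_k-\gamma_k^*)u^\top z\}$, we obtain

$$
|\omega_k-\omega_k^*|\le C\eta,\qquad\|m_k-m_k^*\|_*\le C\Delta\eta.
$$

In particular, $\omega_k\ge c_0/2$ when $\eta$ is small. Since $\|\mu_k^*\|_*\le C\Delta$, the identity

$$
\mu_k-\mu_k^*=\{m_k-m_k^*-(\omega_k-\omega_k^*)\mu_k^*\}/\omega_k
$$

gives the bound on the means, and hence $\|\mu_k\|_*\le C\Delta$. Finally, $\Sigma=P_n(zz^\top)-\sum_km_k\mu_k^\top$, and likewise in the population. Thus

$$
\Sigma-\Sigma^*=(P_n-P)(zz^\top)-\sum_{k=1}^2\big\{(m_k-m_k^*)\mu_k^\top+m_k^*(\mu_k-\mu_k^*)^\top\big\},
$$

and each term has $\|\cdot\|_*$-norm at most $C\Delta^2\eta$. ∎

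### 4.2. Proof of Theorem 3.1

We need the basic Lasso inequality in the following form.

**Lemma 4.2.** *Let $\Sigma\succeq0$ satisfy (3.2), and let $\|\Sigma\beta^*-\delta\|_*\le\Lambda/2$ with $\Lambda>0$. Then*

$$
F(\beta)=\tfrac12\beta^\top\Sigma\beta-\beta^\top\delta+\Lambda\|\beta\|_1/\sqrt s
$$

*has a minimizer, and every minimizer satisfies $\|\beta-\beta^*\|_{(s)}\le50M\Lambda$.*

*Proof.* Sparsity gives $\|\beta^*+h\|_1-\|\beta^*\|_1\ge\|h\|_1-2\sqrt s\|h\|_2$. Also, $|h^\top(\Sigma\beta^*-\delta)|\le\frac\Lambda2(\|h\|_2+\|h\|_1/\sqrt s)$. Hence $F(\beta^*+h)\le F(\beta^*)$ implies

$$
h^\top\Sigma h+\Lambda\|h\|_1/\sqrt s\le5\Lambda\|h\|_2.
$$

It follows that $\|h\|_{(s)}\le5\|h\|_2$, and then (3.2) gives $\|h\|_2\le10M\Lambda$. This proves the bound. It also shows that the sublevel set is compact, so a minimizer exists. ∎

*Proof of Theorem 3.1.* Work on $\mathcal E$ and put $\Lambda_t=\sqrt s\lambda^{(t)}$. For large $n$,

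$$
\Lambda_0\ge12D,\qquad\Lambda_{t+1}=\kappa\Lambda_t+C_\lambda\varepsilon_n,\qquad\Lambda_t\le12\kappa^tD+2C_\lambda\varepsilon_n\le14.
$$

In particular, $50M\Lambda_t\le L$. The theorem follows once we show by induction that

$$
\operatorname{err}(\hat\ell^{(t)})\le50M\Lambda_t.\tag{4.2}
$$

To handle the intercept, suppose that $\|\beta-\beta^*\|_{(s)}\le L$ and $\omega\in[c_0/2,1-c_0/2]$. Then (2.1), (3.1) and $\mu_1^*+\mu_2^*=0$ give

$$
|\alpha-\alpha^*|\le(\sqrt M\Delta+L)\max_k\|\mu_k-\mu_k^*\|_*+(4/c_0)|\omega-\omega^*|.\tag{4.3}
$$

*Constants.* Let $K=K(c_0,M)$ be large enough for the induction step below, and set $C_\lambda=K(\sqrt MM_b)^3\ge K\Delta^3$. Choose $\Delta_0\ge2L+4/c_0$ so large that, for $\Delta>\Delta_0$ and all large $n$,

$$
50MK\Delta^3q_n\le\kappa.\tag{4.4}
$$

This is possible with $\Delta_0$ depending only on $(c_0,M,\kappa)$. Indeed, the first term of $\Delta^6q_n^2$ tends to zero as $\Delta\to\infty$. The second tends to zero as $n\to\infty$, uniformly over $\Delta\le\sqrt MM_b$.

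*Initial step.* We have $\|\hat\beta^{(0)}-\beta^*\|_{(s)}\le50M\Lambda_0$. Under (A1) this holds because the left side is at most $5D$. Under (A2) it follows from Lemma 4.2, since Lemma 4.1 gives

$$
\|\hat\Sigma^{(0)}\beta^*-(\hat\mu_1^{(0)}-\hat\mu_2^{(0)})\|_*\le6d_0\le\Lambda_0/2.
$$

By (4.3) and Lemma 4.1,

$$
|\hat\alpha^{(0)}-\alpha^*|\le(2\sqrt M\Delta+2L+4/c_0)D\le3\sqrt M\Delta D.
$$

So (4.2) holds for $t=0$.

*Induction step.* Assume (4.2) at $t$, and let $\eta=\|\sigma\circ\hat\ell^{(t)}-\gamma^*\|_n+\varepsilon_n$. By Lemma 3.1 and (4.4),

$$
K\Delta^3\eta\le\kappa\Lambda_t+C_\lambda\varepsilon_n=\Lambda_{t+1}\le14.
$$

For large $K$, Lemma 3.2 therefore applies. Omitting hats and the superscript $t+1$, and using $\Sigma^*\beta^*=\delta^*$, it gives

$$
\|\Sigma-\Sigma^*\|_*\le C\Delta^2\eta\le\frac{14C}{K}\le\frac1{50M},
$$

$$
\|\Sigma\beta^*-(\mu_1-\mu_2)\|_*\le C\Delta^3\eta\le\frac CK\Lambda_{t+1}\le\frac{\Lambda_{t+1}}2.
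$$

The first bound implies (3.2), since $u^\top\Sigma u\ge\|u\|_2^2/M-\|u\|_{(s)}^2/(50M)$. Lemma 4.2 now yields $\|\beta-\beta^*\|_{(s)}\le50M\Lambda_{t+1}$. Then (4.3) gives $|\alpha-\alpha^*|\le C\Delta^2\eta\le\Lambda_{t+1}$, again for large $K$. Hence (4.2) holds at $t+1$. ∎

### 4.3. Proof of Theorem 3.2

Condition on the sample and write $\ell=\hat\ell^{(T_0)}$, with slope $\beta$. By (3.3), $\operatorname{err}(\ell)\lesssim\varepsilon_n$. Decompose

$$
\ell(Z)-\ell^*(Z)=\rho\,\ell^*(Z)+W,\qquad\rho=(\beta-\beta^*)^\top\Sigma^*\beta^*/\Delta^2.
$$

Given $Y$, the variables $W$ and $\ell^*(Z)$ are jointly Gaussian and uncorrelated, hence independent. By (3.1), $|\rho|\lesssim\varepsilon_n$ and $\mathbb EW^2\lesssim\varepsilon_n^2$. In particular, $|\rho|\le1/2$ for large $n$.

If $G_\ell(Z)\ne G_{\ell^*}(Z)$, then $|\ell^*(Z)|\le|\ell(Z)-\ell^*(Z)|$, and so $|\ell^*(Z)|\le2|W|$. Also $|1-2\gamma^*|\le|\ell^*|/2$, and the density of $\ell^*(Z)$ given $(Y,W)$ is at most $1/(2\Delta)$. Therefore

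$$
\begin{aligned}
R(G_\ell)-R_{\rm opt}&\le P\big(|1-2\gamma^*|\,\mathbf 1\{G_\ell\ne G_{\ell^*}\}\big)\\
&\le\tfrac12\mathbb E\big(|\ell^*(Z)|\,\mathbf 1\{|\ell^*(Z)|\le2|W|\}\big)\le\frac{\mathbb EW^2}{\Delta}\lesssim\varepsilon_n^2.\qquad∎
\end{aligned}
$$

### 4.4. Proof of Theorem 3.3

We use the family of hypotheses from [1, 5] and a margin inequality of the kind in [11]. Measuring the disagreement of rules under one fixed Gaussian law gives an exact triangle inequality, which replaces the approximate one in [1, 5]. Two standard facts are needed.

- *Packing* [8, Lemma 4.10]. If $m\ge4k\ge4$, there is a set $U$ of vectors in $\{0,1\}^m$, each with exactly $k$ ones, whose pairwise Hamming distances exceed $k/2$ and for which $\log|U|\ge(k/5)\log(m/k)$.
- *Fano's inequality* [16]. If $N\ge2$ distributions have pairwise Kullback–Leibler divergences at most $J$, every test among them errs under one of them with probability at least $1-(J+\log2)/\log N$.

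Let $s\ge2$ and $k=s-1$, and place $U$ on coordinates $2,\dots,p$. Then $\log|U|\gtrsim s\log p$. Fix $b\in(\Delta_0/\sqrt M,M_b)$ and put $\tau=a\sqrt{\log p/n}$, where $a>0$ is a small constant. For $u\in U$, take

$$
\beta_u=b\mathbf e_1+\tau u,\qquad\omega=\tfrac12,\qquad\Sigma=MI,\qquad\mu_1=-\mu_2=M\beta_u/2.
$$

Since $k\tau\to0$, these parameters lie in $\Theta$ for large $n$. They share the value $\Delta^2=M(b^2+k\tau^2)>\Delta_0^2$.

Revealing the labels can only increase the divergence. The divergence between two of the sample laws is therefore at most

$$
nM\|\beta_u-\beta_v\|_2^2/8\le Ma^2k\log p/4\le\tfrac14\log|U|
$$

for small $a$. For large $n$, every test thus errs with probability at least $1/2$ under some $u$. Since $\|\beta_u-\beta_v\|_2\gtrsim\varepsilon_n$ for $u\ne v$, applying this to the test that selects the $\beta_u$ nearest to $\hat\beta$ proves the first bound.

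For the second, let $Q=N_p(0,MI)$ and consider the pseudometric $\varrho(G,G')=\min_\pi Q(\pi G\ne G')$. Let $G_u$ be the Bayes rule under $u$. The vectors $\beta_u$ have equal lengths and nonnegative inner products, so for $u\ne v$,

$$
\varrho(G_u,G_v)=\frac{\angle(\beta_u,\beta_v)}{\pi}\ge\frac{\|\beta_u-\beta_v\|_2}{\pi\|\beta_u\|_2}\gtrsim\varepsilon_n.
$$

Applying the testing bound to the nearest $G_u$ shows that, for every $\hat G$, there is a $u$ under which $\varrho(\hat G,G_u)\gtrsim\varepsilon_n$ with probability at least $1/2$.

The two weighted component densities with respect to $Q$ are $\frac12\exp(\pm\beta_u^\top z/2-\Delta^2/8)$. They differ by at least $\frac12e^{-\Delta^2/8}|\beta_u^\top z|$. Under $Q$ we have $\beta_u^\top z\sim N(0,\Delta^2)$, so $Q(|\beta_u^\top z|\le\Delta x/2)\le x/2$. It follows that $\int_E|\beta_u^\top z|\,dQ\ge\Delta Q(E)^2/4$ for every measurable $E$. Hence, under $u$, every rule $G$ satisfies

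$$
R(G)-R_{\rm opt}\ge\tfrac12e^{-\Delta^2/8}\min_\pi\int_{\{\pi G\ne G_u\}}|\beta_u^\top z|\,dQ\ge\tfrac18\Delta e^{-\Delta^2/8}\varrho(G,G_u)^2.\tag{4.5}
$$

Since $\Delta\asymp1$, the second bound follows.

For $s=1$, repeat the argument with $b=0$ and $k=1$. The first bound is unchanged. Now $\Delta\asymp\varepsilon_n$ and $\varrho(G_u,G_v)=1/2$, so (4.5) gives a lower bound of order $\varepsilon_n\ge\varepsilon_n^2$ on $\Theta$. ∎
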